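# Honest Partially Linear Regression Discontinuity Inference without a Smoothness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformly valid two-sided confidence intervals for regression discontinuity designs normally require a numerical bound on a derivative. The PLRD method of Ghosh, Imbens and Wager assumes a linear treatment effect, estimates such a bound, and obtains pointwise validity. We show that under a linear effect the bound can be replaced by a qualitative condition: the curvature of the baseline is monotone, in an unknown direction. Local quadratic regression and a balanced local linear regression then have biases of opposite signs, in every sample and at every bandwidth. This gives intervals with finite-sample coverage under Gaussian noise. We determine the exact asymptotic width of the best equal-tailed interval and give a procedure that attains it. At the 95% level it is at most 23% wider than PLRD. A variant has expected length within a constant factor of the best possible at each individual regression function.

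## 1 Introduction

Applied work on regression discontinuity designs (RDDs) relies on two kinds of confidence intervals. Bias-corrected intervals (Calonico et al., 2014) are automatic, but their guarantees are asymptotic. Bias-aware intervals (Armstrong and Kolesár, 2018; Imbens and Wager, 2019) are *honest*: they cover at every function in a stated class. That class, however, is defined by a numerical bound on a derivative, which the researcher must supply.

The PLRD method of Ghosh, Imbens and Wager (2025) assumes that the treatment effect is linear in the running variable, and plugs an estimated third-derivative bound $B$ into a bias-aware interval. Linearity serves there to shorten the interval. Because $B$ is estimated, the guarantee is pointwise, and uniformity over restricted classes is left open.

We ask whether linearity can do a different job. *Can it remove the need for $B$, and at what cost in width?* A linear effect leaves second derivatives unchanged. The cutoff is therefore a boundary point for the level of the regression function, but an interior point for its curvature. If the curvature is monotone, its values on the two sides trap its values near the cutoff.

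The main contribution of this paper is an interval that is honest over all such functions and has the smallest possible asymptotic width, including the constant. Table 1 summarizes the result. The optimal kernels are splines with infinitely many knots, but two familiar regressions come within 0.2% of them.

| 95% interval | Width |
|---|---|
| PLRD with the true local value of $B$ | at least 7.64 |
| Any interval honest under monotone curvature | at least 8.07 |
| Best equal-tailed honest interval, attained by Algorithm 1 | 9.38 |
| Triangular-kernel local linear and local quadratic endpoints | 9.39 |

*Table 1. Asymptotic distance between the medians of the two endpoints, in units of $B^{1/7}\{\sigma^2/(nf(0))\}^{3/7}$. Here $B$ is the absolute third derivative at the cutoff, $\sigma^2$ the noise variance and $f$ the design density.*

Two qualifications apply. First, monotone curvature is a real restriction on the chosen window. If it fails, Algorithm 1 with a positive floor on $\hat B$ keeps a pointwise guarantee of the PLRD type. Second, the width results assume homoskedastic Gaussian noise, and we report no simulations. Coverage under unknown noise is treated in Section 6.

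## 2 The Bracketing Interval

Put the cutoff at $0$, and condition on running variables $x_1,\dots,x_n$ in a window scaled to $[-1,1]$. We observe
$$Y_i=m(x_i)+e_i,\qquad m(x)=\mu_0(x)+\mathbf 1\{x\ge0\}\,\tau(x),$$
with independent $e_i\sim N(0,\sigma_i^2)$ and known $\sigma_i>0$. The target is $\tau_c=\tau(0)$.

**Assumption 1.** $\tau(x)=\tau_c+\beta x$ for some $\beta\in\mathbb R$.

**Assumption 2.** $\mu_0$ is continuously differentiable, and $\mu_0'$ is an integral of a monotone, right-continuous function $\mu_0'':[-1,1]\to\mathbb R$.

Let $\mathcal M_+$ and $\mathcal M_-$ be the sets of such $m$ with $\mu_0''$ nondecreasing and nonincreasing, respectively, and let $\mathcal M=\mathcal M_+\cup\mathcal M_-$. The class allows every cubic or exponential baseline, and any two quadratics on the two sides. It is closed under multiplication by scalars, so it bounds no derivative.

An interval $[L,U]$, read as empty if $L>U$, is *honest* if it covers $\tau_c$ with probability at least $1-\alpha$ at every $m\in\mathcal M$. It is *equal-tailed honest* if $\mathbb P_m(L>\tau_c)$ and $\mathbb P_m(U<\tau_c)$ are both at most $\alpha/2$ on $\mathcal M$.

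Consider estimators $\hat\tau(\gamma)=\sum_i\gamma_iY_i$, with variance $s^2(\gamma)=\sum_i\gamma_i^2\sigma_i^2$. Call $\gamma$ *balanced* if it satisfies the PLRD constraints
$$\sum_{x_i\ge0}\gamma_i=1,\qquad \sum_{x_i\ge0}\gamma_ix_i=0,\qquad \sum_i\gamma_ix_i^j=0\quad(j=0,1,2).$$
For balanced $\gamma$ and any $\mu_0''$ of bounded variation, Taylor's formula gives
$$\mathbb E\hat\tau(\gamma)-\tau_c=\int K_\gamma\,d\mu_0'',\qquad K_\gamma(t)=\tfrac12\sum_i\gamma_i(x_i-t)_+^2=-\tfrac12\sum_i\gamma_i(t-x_i)_+^2.\tag{1}$$
PLRD controls the size of this bias by $B\int|K_\gamma|$. We control its sign.

Let $\Gamma_+$ and $\Gamma_-$ be the sets of balanced weights with $K_\gamma\ge0$ and $K_\gamma\le0$. Equivalently, their bias is nonnegative, or nonpositive, throughout $\mathcal M_+$. This is because $K_\gamma(t)$ is itself the bias at $\mu_0(x)=(x-t)_+^2/2$.

**Proposition 1.** *Fix nonnegative regression weights $w_i$ that are positive at three or more distinct points on each side of the cutoff. Let $\hat\tau_{\rm LL}$ and $\hat\tau_{\rm LQ}$ be the usual local linear and local quadratic estimates. Let $\hat\kappa_0,\hat\kappa_1$ be the second derivatives of the left and right quadratic fits. Let $\Delta$ be the value of $\hat\tau_{\rm LL}$ on the outcomes $x_i^2$, and set*
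$$\hat\tau_{\rm BL}=\hat\tau_{\rm LL}-\tfrac12\Delta\,\hat\kappa_{\mathbf 1\{\Delta\ge0\}}.$$
*Then the weights of $\hat\tau_{\rm LQ}$ lie in $\Gamma_+$ and those of $\hat\tau_{\rm BL}$ lie in $\Gamma_-$. Consequently, the convex hull of the two ordinary intervals $\hat\tau\pm z_{1-\alpha/2}\,s$ is equal-tailed honest.*

The correction vanishes when the design and the weights are symmetric. The proposition holds at any bandwidth, so tuning matters only for width. Our procedure tunes each endpoint separately.

For $0<h\le1/2$, fit quadratics by ordinary least squares on $(h,2h]$ and on $[-2h,-h)$. Let $\hat D(h)$ be the second derivative of the first fit minus that of the second, and let $v(h)$ be its standard deviation.

> **Algorithm 1.** Choose $\ell\in(0,1/2]$, a floor $\varepsilon\ge0$ and $\alpha'\in(0,\alpha/2)$. Put $z'=z_{1-\alpha/2+\alpha'}$.
>
> 1. Set $\hat B=\max\{|\hat D(\ell)|/(3\ell),\ \varepsilon\}$.
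> 2. For each sign, let $\hat\gamma^\pm$ minimize $\hat B\int|K_\gamma|+z's(\gamma)$ over $\gamma\in\Gamma_\pm$ supported on $|x_i|\le\ell$. Put $L_\pm=\hat\tau(\hat\gamma^\pm)-z's(\hat\gamma^\pm)$ and $U_\pm=\hat\tau(\hat\gamma^\pm)+z's(\hat\gamma^\pm)$.
> 3. If $\hat D(\ell)>z_{1-\alpha'}v(\ell)$, report $[L_-,U_+]$. If $\hat D(\ell)<-z_{1-\alpha'}v(\ell)$, report $[L_+,U_-]$. Otherwise report $[\min(L_-,L_+),\ \max(U_-,U_+)]$.

Step 2 is a convex program. It is feasible by Proposition 1, and $\int|K_\gamma|=\pm\sum_i\gamma_ix_i^3/6$ on $\Gamma_\pm$.

For large-sample statements we fix $\varepsilon$, require
$$\ell\to0,\qquad \alpha'\to0,\qquad \log(1/\alpha')=o(n\ell^7),\tag{2}$$
and use one more assumption. Its design condition holds almost surely for an i.i.d. sample from $F$.

**Assumption 3.** $\sigma_i=\sigma$, and the empirical distribution function of the $x_i$ satisfies $\|F_n-F\|_\infty=o(n^{-1/3})$, where $F$ has a continuous positive density $f$ on $[-1,1]$.

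**Theorem 2.** *(i) If each of $[-2\ell,-\ell)$, $[-\ell,0)$, $[0,\ell]$ and $(\ell,2\ell]$ contains three distinct design points, then Algorithm 1 is equal-tailed honest.*

*(ii) Drop Assumption 2. Under Assumptions 1 and 3 and (2), with $\varepsilon>0$, the limiting coverage is at least $1-\alpha$ at every $\mu_0\in C^3$.*

Our main result is that neither endpoint can be improved.

**Theorem 3.** *Let Assumption 3 hold. Fix $m\in\mathcal M$ with $\mu_0$ three times continuously differentiable near $0$ and $B=\mu_0'''(0)>0$. Put*
$$\delta_n=B^{1/7}\Big(\frac{\sigma^2}{nf(0)}\Big)^{3/7},\qquad d_\pm=C_\pm\,z_{1-\alpha/2}^{6/7}\,\delta_n,$$
*where $C_+\approx2.8325$ and $C_-\approx2.4380$ are the algebraic numbers defined in (4).*

*(i) Every sequence of equal-tailed honest intervals, even one designed for this $m$, satisfies*
$$\liminf_n\frac{\operatorname{med}_m(U-\tau_c)}{d_+}\ge1,\qquad \liminf_n\frac{\operatorname{med}_m(\tau_c-L)}{d_-}\ge1.$$

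*(ii) For Algorithm 1 under (2), with $\varepsilon\le B$, both ratios tend to $1$.*

The case $\mu_0'''(0)<0$ follows by negating the outcomes. With $\varepsilon=0$, one procedure is optimal for all nonzero values of $\mu_0'''(0)$. To first order, nothing is lost by not knowing the size or the sign of the third derivative.

Linearity of the effect is essential. Suppose $\tau(\cdot)$ may be quadratic, take $m\in\mathcal M_+$, and choose $a<0$ so that $[a,0)$ contains no design point. For $t\ge0$, add $t(x-a)_+^2$ to $\mu_0$ and subtract $t(x-a)^2$ from $\tau$. Both potential outcome functions still have monotone curvature and the law of the data is unchanged, but $\tau_c$ falls by $ta^2$. An honest interval would contain each point of a half-line with probability at least $1-\alpha$, so its expected length would be infinite.

### 2.1 Discrete running variables

Proposition 1 needs six distinct values of the running variable, and Theorem 2(i) needs twelve. Neither requires $\tau_c$ to be point identified. They therefore apply to discrete designs, where the guarantee for PLRD requires the researcher to commit to a value of $B$.

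## 3 Relationship to Existing Methods

Low (1997) and Armstrong and Kolesár (2018) showed that honest intervals can adapt very little over convex, centrosymmetric classes. Their bounds do not apply here, since $\mathcal M$ is not convex and $\mathcal M_\pm$ are not centrosymmetric. Armstrong and Kolesár (2020, Appendix E) obtain asymptotic uniformity with an estimated bound, by assuming that a global polynomial captures the largest local curvature.

Shape restrictions in RDDs have mostly meant monotonicity of the regression function. Under that restriction, Armstrong (2015) and Kwon and Kwon (2020) obtain adaptive one-sided intervals. The two-sided interval of Kwon and Kwon needs a Lipschitz constant. Babii and Kumar (2023) develop asymptotic inference based on isotonic regression.

The closest work concerns interior values of a monotone or convex curve. Pairs of estimators with opposite biases appear in Dümbgen (2003) and Cai, Low and Xia (2013). Dümbgen also derives optimal kernels and constants for bands from least favorable functions, a strategy we follow. The function-by-function benchmark in Section 5 and the device of choosing a window from data outside it are due to Cai, Low and Xia. Those results do not cover a jump, which is a difference of two boundary values.

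Quantiles of excess length are the criterion of Armstrong and Kolesár (2018). Building on Donoho (1994), they characterize the optimal one-sided interval over a convex class when power is directed at a given function. Step 2 is a program of that type, directed at an estimated cubic. We solve its limit for $\mathcal M_+$ and attain the solution at all functions in Theorem 3 simultaneously.

The self-similar spline $S_+$ below is known in optimal control, where Robbins (1980) found it in a problem with a third-order state constraint. Gao (2018) solves the related minimax kernel problem at a boundary under a bounded second derivative.

## 4 Comparison of Widths

Let $\operatorname{cv}(t)$ be the 95% quantile of $|N(t,1)|$. With $B$ and $\sigma$ known, a PLRD interval with balanced weights $\gamma$ has width
$$W(\gamma)=2s(\gamma)\operatorname{cv}\Big(\frac{B\int|K_\gamma|}{s(\gamma)}\Big).$$

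**Proposition 4.** *Under Assumption 3, $\liminf_n\inf_\gamma W(\gamma)/\delta_n\ge7.64$.*

At $\alpha=0.05$, Theorem 3 gives $d_++d_-\approx9.383\,\delta_n$. The ratio to PLRD is thus below $1.23$. Any honest 95% interval is equal-tailed honest with $\alpha=0.1$, which gives the second row of Table 1.

For the last row, consider an estimator with bandwidth $h$, absolute bias asymptotic to $2BMh^3$ and variance asymptotic to $2\sigma^2V/(nf(0)h)$. Minimizing over $h$ gives the endpoint constant $(16\cdot7^7MV^3/6^6)^{1/7}$. With the triangular kernel, $(M,V)=(1/210,\,72/7)$ for local quadratic regression and $(1/60,\,24/5)$ for balanced local linear regression. The resulting constants are $2.8327$ and $2.4438$.

## 5 Formal Results

We first construct the optimal kernels. Let $r\approx0.31949$ solve $r+1/r=1+\sqrt6$, and put
$$A=\frac3{2+5r^2+2r^4},\qquad P(t)=t^2(1-t)^2\{(1-t)(A-t)+Ar^4t\}.$$
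The coefficients of $t^2,t^3,t^4$ in $P$ are
$$c_2=A\approx1.18521,\quad c_3=-1-3A+Ar^4\approx-4.54327,\quad c_4=3+3A-2Ar^4\approx6.53092.$$
With knots $t_j=(1-r^j)/(1-r)$ for $j\ge0$, define
$$S_+(t)=r^{6j}P\big((t-t_j)/r^j\big)\ \text{ on }[t_j,t_{j+1}],\qquad S_+(t)=0\ \text{ for }t\ge1/(1-r).$$

Next let $\rho\approx0.79074$ be the positive root of
$$2c_2\rho^4-3c_3\rho^3+4c_4\rho^2=24.\tag{3}$$
Define $S_-(t)=\rho^6S_+((t-1)/\rho)$ for $t\ge1$, and
$$S_-(1-y)=y^6-6y^5+c_4\rho^2y^4-c_3\rho^3y^3+c_2\rho^4y^2\qquad(0\le y\le1).$$
The pairs $(S''(0),S'''(0))$ are approximately $(2.3704,-27.260)$ for $S_+$ and $(-26.592,128.516)$ for $S_-$. The constants of Theorem 3 are
$$C_\pm=\Big(\frac{343}{9720}\,\frac{S_\pm'''(0)^4}{|S_\pm''(0)|^3}\Big)^{1/7}.\tag{4}$$

**Lemma 5.** *Fix a sign, and on $[0,\infty)$ put*
$$K=\frac{S_\pm}{S_\pm''(0)},\quad k=-K''',\quad g=\pm k,\quad \lambda=\frac{720}{|S_\pm''(0)|},\quad M=\int|K|,\quad V=\int k^2.$$

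*(a) $\int k=1$, $\int uk(u)\,du=0$, $K(t)=\frac12\int(u-t)_+^2k(u)\,du$ and $\pm K\ge0$. For the plus sign, $K(0)=0$.*

*(b) $g$ is continuously differentiable, $g''(0)\ge0$, and $g''(t)+\lambda t$ is nondecreasing.*

*(c) $k(0)=V+\lambda M$ and $V=6\lambda M$.*

Part (a) makes $k$ a kernel with signed bias. Part (b) makes $g$ an admissible perturbation of a cubic. Part (c) shows that the resulting upper and lower bounds meet.

Theorem 3 does not cover functions whose third derivative vanishes or fails to exist at the cutoff. A second tuning rule handles them.

> **Algorithm 2.** Let $h_j=2^{-j}$, and let $J$ be the largest $j$ with $h_j\ge n^{-1/3}$. Let $\hat\jmath$ be the first $j\in\{1,\dots,J-1\}$ with $|\hat D(h_j)|\le2v(h_j)$, or $J$ if there is none. Report the interval $I$ of Proposition 1 with $w_i=\mathbf 1\{|x_i|\le h_{\hat\jmath}\}$.

Define
$$\Omega(h)=|\mu_0''(h)-\mu_0''(-h)|,\qquad R_n(m)=\inf_{0<h\le1}\Big\{h^2\Omega(h)+\frac{\sigma}{\sqrt{nh}}\Big\}.$$

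**Theorem 6.** *Algorithm 2 is equal-tailed honest whenever its regressions are defined. Under Assumption 3 there are $c,C>0$, depending only on $\alpha$ and $f$, such that for all large $n$, all $m\in\mathcal M$ with $\Omega(1)\le\sigma n^{1/3}$, and all honest intervals $I'$,*
$$\mathbb E_m|I|\le C\,R_n(m)\qquad\text{and}\qquad \mathbb E_m|I'|\ge c\,R_n(m).$$

Every fixed $m\in\mathcal M$ eventually meets the condition on $\Omega(1)$. If $\Omega(h)\asymp h^p$, the length has order $n^{-(p+2)/(2p+5)}$, with no logarithmic factor. This is $n^{-2/5}$ when the curvature jumps at the cutoff, $n^{-3/7}$ in the regular case, and $n^{-5/11}$ for $\mu_0(x)=x^5$. For a locally quadratic baseline the order is $n^{-1/2}$. Within $\mathcal M$, then, one can profit from $\mu_0'''(0)=0$, a case in which PLRD falls back on its floor.

## 6 Extensions

Coverage does not depend on normality or on known variances. Given a statistic $\sum_i\gamma_iY_i$, split the observations in its window into neighboring pairs. If their number is odd, discard one before computing the weights. Put
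$$\hat s^2(\gamma)=\sum_{\text{pairs }\{i,j\}}\max(\gamma_i^2,\gamma_j^2)\,(Y_i-Y_j)^2.$$
Use this estimate in place of $v$, and in place of $s$ in the endpoints. In the program of Step 2, use any working variances that do not depend on the outcomes in $[-\ell,\ell]$, and add the constraint $\|\gamma\|_\infty\le n^{-2/3}$.

**Proposition 7.** *Suppose the errors are independent and centered, with $\mathbb Ee_i^2\ge c_0>0$ and $\mathbb Ee_i^4\le c_1$. Under (2) and the design condition in Assumption 3, both modified algorithms have tail errors at most $\alpha/2+O(n^{-1/12})$, uniformly over $\mathcal M$ and over such error laws.*

We have not determined the exact constant when the variances differ across the cutoff, or when the tails may be unequal. In the latter case Table 1 places it between 8.07 and 9.39.

## A Proofs of the Main Results

Write $z=z_{1-\alpha/2}$, $\operatorname{sgn}(0)=1$ and $\|u\|_n^2=\sum_iu(x_i)^2/\sigma^2$. The variable $Z$ is standard normal. Constants $c,C$ may change from line to line. Lemmas 8–10 are in Appendix B.

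### A.1 Proof of Proposition 1

Both estimators are balanced by construction. Take $m\in\mathcal M_+$. After subtracting a quadratic we may assume $\mu_0''(0)=0$. Then $\psi(x)=\mu_0(x)$ and $\psi(x)=-\mu_0(-x)$ are both convex on $[0,1]$, with nondecreasing second derivative. Their divided differences of orders two and three are therefore nonnegative.

The bias of $\hat\tau_{\rm LL}$ or $\hat\tau_{\rm LQ}$ is the sum of the intercept errors for these two functions, with the left design reflected. We sign each error by the classical interpolation argument for quadrature rules.

The intercept of a degree-$d$ fit has weights $w_ip(x_i)$, where $\deg p\le d$ and
$$\sum_iw_ip(x_i)q(x_i)=q(0)\qquad\text{whenever }\deg q\le d.$$
Taking $q=p$ gives $p(0)>0$.

For $d\in\{1,2\}$, the polynomial $p$ has $d$ distinct roots $\xi_1,\dots,\xi_d$ in $(0,1]$. Otherwise some polynomial $l$ of degree below $d$ would make $pl$ nonnegative on $(0,1]$, with at most one zero there. Taking $q(x)=xl(x)$ would then contradict the presence of two positive design points with positive weight.

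Let $q$ interpolate $\psi$ at $0,\xi_1,\dots,\xi_d$. The intercept error is $\sum_iw_ip(x_i)(\psi-q)(x_i)$. Away from the nodes,
$$(\psi-q)(x)=\psi[0,\xi_1,\dots,\xi_d,x]\;x\prod_j(x-\xi_j).$$
Since $p$ is a positive multiple of $\prod_j(\xi_j-x)$, the error is nonpositive for $d=1$ and nonnegative for $d=2$.

Lemma 8 gives $\mathbb E\hat\kappa_0\le0\le\mathbb E\hat\kappa_1$, so the correction in $\hat\tau_{\rm BL}$ has nonpositive mean. This proves membership in $\Gamma_\pm$.

At any $m\in\mathcal M$, one of the two estimators has nonpositive bias. Its lower endpoint exceeds $\tau_c$ with probability at most $\alpha/2$, and hence so does that of the hull. The upper endpoint is symmetric. ∎

### A.2 Proof of Theorem 2

(i) By symmetry take $m\in\mathcal M_+$. Lemma 8 gives $\mathbb E\hat D(\ell)\ge0$, so the second case of Step 3 has probability at most $\alpha'$. In the other two cases, $L\le L_-$ and $U\ge U_+$.

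Condition on the outcomes with $|x_i|>\ell$. The weights are then fixed, and the outcomes they multiply keep their law. By (1), each of the events $\{L_->\tau_c\}$ and $\{U_+<\tau_c\}$ has conditional probability at most $\alpha/2-\alpha'$. Adding $\alpha'$ proves the claim.

(ii) Part (i) used monotonicity only on $[-2\ell,2\ell]$. If $\mu_0'''(0)\ne0$, this holds for large $n$.

If $\mu_0'''(0)=0$, then $\hat B=\varepsilon$ with probability tending to one, by Lemma 9(c). On that event, compare $\hat\gamma^\pm$ with the weights of Lemma 9(a) at $h=n^{-1/7}$. This gives $\int|K_{\hat\gamma^\pm}|=O(n^{-3/7})$, so by (1) both biases are $o(n^{-3/7})$.

Inequality (6) below, with $h$ a sufficiently large multiple of $n^{-1/7}$, gives $s(\hat\gamma^\pm)\ge cn^{-3/7}$. In each case of Step 3, each conditional tail error is therefore at most $\alpha/2+o(1)$. ∎

### A.3 Proof of Lemma 5

The Taylor coefficients of $P$ at $1$ of orders $2,3,4$ are
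$$Ar^4,\qquad 1-A+3Ar^4,\qquad 3-2A+3Ar^4.$$
We claim that they equal $r^4c_2$, $r^3c_3$ and $r^2c_4$. The first identity is immediate, and the third is the definition of $A$. The second then reduces to
$$r^7-5r^5-11r^4-11r^3-5r^2+1=0.$$
With $w=r+1/r$, the left side is $r^3(r+1)(w+1)(w^2-2w-5)$, which vanishes at $w=1+\sqrt6$.

So $S_+$ is $C^4$ across each knot. Its derivatives of order at most five are $O(r^j)$ on the $j$th piece, so it is also $C^4$ at the accumulation point. By construction $S_-$ is $C^4$ at $1$, and (3) says that $S_-'(0)=0$.

Since $A>1$, we have $P\ge0$ on $[0,1]$. The numbers $c_4\rho^2\approx4.08$ and $-c_3\rho^3\approx2.25$ sum to more than $6$, so $S_-\ge0$ on $[0,1]$. Thus $S_\pm\ge0$ everywhere. Part (a) follows by integrating $k=-K'''$ by parts.

We have $P^{(5)}(0)=120(-3-A+Ar^4)<0$ and $P^{(5)}(1)=120(3-A+Ar^4)>0$. Also $S_-^{(5)}(t)=720t$ on $[0,1)$. Hence $S_\pm^{(5)}$ has slope $720$ on every piece, jumps downward at every knot, and vanishes beyond the support.

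Since $g''=-S_\pm^{(5)}/|S_\pm''(0)|$, part (b) follows. We also see that the positive measure $dg''+\lambda\,dt$ on $(0,\infty)$ is carried by $\{K=0\}$, and that $g''(0)K(0)=0$ for both signs.

For $a>0$, integrate Taylor's formula for $g$ against $k_a(u)=k(u/a)/a$. The linear and quadratic terms drop out, leaving
$$\int k_ak-k(0)=\int_{(0,\infty)}a^2|K(t/a)|\,dg''(t)\ge-\lambda a^3M,$$
with equality at $a=1$. By Cauchy–Schwarz, $k(0)\le a^{-1/2}V+\lambda a^3M$, again with equality at $a=1$. This gives the first identity in (c). The right side is minimized at $a=1$, so its derivative vanishes there, which gives the second. ∎

### A.4 Proof of Theorem 3

Fix a sign, use the notation of Lemma 5, and define $h$ by
$$h^7=\frac{z^2\lambda^2\sigma^2}{2nf(0)B^2V}.$$
Lemma 5(c) gives $V=6k(0)/7$, so (4) reads $C_\pm^7=16k(0)^7/(\lambda V^3)$. Substituting $h$ and using $k(0)=V+\lambda M$, we obtain
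$$d_\pm=\frac{2Bh^3k(0)}\lambda=2BMh^3+z\sigma\sqrt{\frac{2V}{nf(0)h}}.\tag{5}$$

*Lower bound.* For $\theta\in(0,1)$ put
$$u(x)=\theta Bh^3\lambda^{-1}\operatorname{sgn}(x)\,g(|x|/h).$$
This function jumps by $\pm\theta d_\pm$ at $0$, and its one-sided slopes there agree. By Lemma 5(b), $u''(x)+\theta Bx$ is nondecreasing, including across $0$.

For large $n$, we have $\mu_0'''\ge\theta B$ on a neighborhood of the support of $u$. Thus $m+u\in\mathcal M_+$, with target $\tau_c\pm\theta d_\pm$. Lemma 9(b) gives $\|u\|_n\to\theta z$.

Let $E=\{U-\tau_c<\theta d_+\}$ for the plus sign, and $E=\{\tau_c-L<\theta d_-\}$ for the minus sign. Equal-tailed honesty gives $\mathbb P_{m+u}(E)\le\alpha/2$. By the Neyman–Pearson lemma,
$$\mathbb P_m(E)\le\Phi(\|u\|_n-z)\to\Phi\big((\theta-1)z\big)<\tfrac12.$$
The corresponding median is thus eventually at least $\theta d_\pm$. Let $\theta\uparrow1$.

*Upper bound.* By Lemma 9(c), $\hat B\to_pB$, and the first case of Step 3 occurs with probability tending to one. Given the outcomes outside $[-\ell,\ell]$, the variables $U_+-\tau_c$ and $\tau_c-L_-$ are Gaussian. Their means are
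$$\hat d_\pm=\int|K_{\hat\gamma^\pm}|\,\mu_0'''+z's(\hat\gamma^\pm),$$
and their standard deviations are at most $\hat d_\pm/z'$.

Since $\mu_0'''\to B$ uniformly on $[-\ell,\ell]$, the mean $\hat d_\pm$ is $1+o_p(1)$ times the minimized objective of Step 2. Condition (2) implies $h=o(\ell)$, so the weights of Lemma 10 are feasible. Together with (5) and $z'\to z$, this gives $\hat d_\pm\le(1+o_p(1))d_\pm$.

For any $\eta>0$, each of the two variables is therefore at most $(1+\eta)d_\pm$ with probability at least $\Phi(\eta z)-o(1)$. This exceeds $1/2$ in the limit, which bounds the medians from above. Theorem 2(i) and the lower bound complete the proof. ∎

### A.5 Proof of Proposition 4

On $[0,\infty)$ let
$$\psi(x)=2(2.36-x)_+^3-2(1-x)_+^3-(2.72-x)_+^3.$$
Then $\psi''(0)=0$, $|\psi'''|\le6$, $\psi(0)=4.164864$ and $\|\psi\|_2^2=5.0225\ldots$.

The function $h^3\operatorname{sgn}(x)\psi(|x|/h)/6$ is a step of height $h^3\psi(0)/3$ plus a baseline with 1-Lipschitz second derivative. Apply (1), Cauchy–Schwarz and Lemma 9(b). For $h\asymp n^{-1/7}$, uniformly over balanced $\gamma$,
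$$\frac{h^3\psi(0)}3\le\int|K_\gamma|+(1+o(1))\,\frac{\|\psi\|_2\sqrt{2nf(0)h^7}}{6\sigma}\,s(\gamma).\tag{6}$$
Multiply by $B$, and choose $h$ so that the coefficient of $s(\gamma)$ tends to $8/3$. This gives
$$B\int|K_\gamma|+\tfrac83s(\gamma)\ge(1-o(1))\,C_0\big(\tfrac83\big)^{6/7}\delta_n,\qquad C_0=\Big(\frac{8\psi(0)^7}{3\|\psi\|_2^6}\Big)^{1/7}>2.399.$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). So $(t,c)\mapsto\mathbb P(|Z+t|\le c)$ is log-concave, and $\operatorname{cv}$ is convex. Implicit differentiation gives $\operatorname{cv}'(t)=\tanh(t\operatorname{cv}(t))$.

At $t=0.4$ the value of $\operatorname{cv}$ is $2.10699$ and its slope is $0.68729$, to five decimals. The tangent line there yields $\operatorname{cv}(t)\ge0.687\,(t+8/3)$ for $t\ge0$. Finally, $2(0.687)(2.399)(8/3)^{6/7}>7.64$. ∎

### A.6 Proof of Theorem 6

The event $\{\hat\jmath=j\}$ depends only on outcomes with $|x_i|>h_j$. Honesty follows from Proposition 1 by conditioning on it.

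*Upper bound.* Put $a_j=\sigma/\sqrt{nh_j}$ and $\theta_j=|\mathbb E\hat D(h_j)|/v(h_j)$. Lemmas 8 and 9(a) give
$$c\,h_j^2\,\Omega(h_j)\le\theta_ja_j\le C\,h_j^2\,\Omega(2h_j).\tag{7}$$
By (1) and Lemma 9(a), both estimators at scale $h_j$ have absolute bias at most $Ch_j^2\Omega(h_j)$ and standard deviation at most $Ca_j$. Hence $\mathbb E(|I|\mid\hat\jmath=j)\le C(1+\theta_j)a_j$.

The $\hat D(h_j)$ use disjoint observations. For $j<J$, therefore,
$$\mathbb P(\hat\jmath=j)=\mathbb P(\hat\jmath\ge j)\,\mathbb P(|Z+\theta_j|\le2).$$
The product $(1+\theta)\,\mathbb P(|Z+\theta|\le2)$ is bounded in $\theta\ge0$. Also $\theta_J\le C$, by (7), $h_J<2n^{-1/3}$ and $\Omega(1)\le\sigma n^{1/3}$. Thus
$$\mathbb E|I|\le C\sum_{j\le J}\mathbb P(\hat\jmath\ge j)\,a_j.\tag{8}$$

Fix $h\in(0,1]$, put $R=h^2\Omega(h)+\sigma/\sqrt{nh}$, and let $\Lambda\ge2$ be a large constant. Let $j_0$ be the first $j\ge1$ with $a_j\ge\Lambda R$. Since $a_1\le\sqrt2R$ and $a_{j+1}=\sqrt2a_j$, we have $a_{j_0}\le\sqrt2\Lambda R$.

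For $j_0\le j<J$ we have $2h_j\le h$, so (7) gives $\theta_j\le C/\Lambda\le1$. Each such stage stops with probability above $1/2$. Hence $\mathbb P(\hat\jmath\ge j)\le2^{-(j-j_0)}$ for $j\ge j_0$.

The terms of (8) are thus bounded by geometric series on both sides of $j_0$, and their sum is at most $CR$. Take the infimum over $h$.

*Lower bound.* By symmetry take $m\in\mathcal M_+$. Let
$$h_*=\sup\{h\le1:\ h^2\Omega(h)\le\sigma/\sqrt{nh}\},\qquad a_*=\sigma/\sqrt{nh_*}.$$
Then $h_*\ge n^{-1/3}$ and $R_n(m)\le2a_*$. We construct $u$ with jump $-1$ such that $\|u\|_n\le C/a_*$ and $m+au\in\mathcal M_+$ for $0\le a\le a_*/3$.

If $h_*\ge1/4$, take $u=-\mathbf 1\{x\ge0\}$. Otherwise put $h=2h_*$ and
$$\varphi_t(x)=\tfrac12(x-t+h)_+^2-(x-t)_+^2+\tfrac12(x-t-h)_+^2,$$
$$u(x)=\frac1{h^2\Omega(h)}\int_{(-h,h]}\varphi_t(x)\,d\mu_0''(t)-\mathbf 1\{x\ge0\}.$$
The function $\varphi_t$ rises from $0$ to $h^2$ on $[t-h,t+h]$ and is constant on either side. So $|u|\le1$, and $u$ vanishes outside $[-2h,2h]$. Lemma 9(a) then gives the norm bound.

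The measure $d\varphi_t''$ has mass $-2$ at $t$ and is otherwise positive. Hence $m+au\in\mathcal M_+$ for $0\le a\le h^2\Omega(h)/2$. This range contains $[0,a_*/3]$, because $h>h_*$ implies $h^2\Omega(h)>a_*/\sqrt2$.

For a small enough $c$ and all $a\in[0,ca_*]$, the laws under $m$ and $m+au$ are within $(1-\alpha)/2$ in total variation. Honesty gives $\mathbb P_m(\tau_c-a\in I')\ge(1-\alpha)/2$. Integrating over $a$ yields $\mathbb E_m|I'|\ge ca_*(1-\alpha)/2$. ∎

### A.7 Proof of Proposition 7

Take fixed weights with $\|\gamma\|_2=1$ and $\|\gamma\|_\infty\le\zeta\le1/4$. For a pair $p=\{i,j\}$, write $a_p=\max(\gamma_i^2,\gamma_j^2)$ and $Y_i-Y_j=b_p+\xi_p$, where $b_p$ is the mean. Put $Q=\sum a_pb_p^2$ and $G=\sum a_pb_p\xi_p$. With the convention $0/0=0$,
$$\hat s^2=\sum a_p\xi_p^2+2G+Q\ \ge\ \sum a_p\xi_p^2-G^2/Q.$$
The last sum has mean at least $s^2(\gamma)\ge c_0$ and variance at most $C\zeta^2$. Also $\mathbb E[G^2/Q]\le C\zeta^2$. These bounds do not involve $m$.

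The inequalities of Chebyshev and Markov give $\mathbb P\{\hat s^2<(1-\sqrt\zeta)s^2\}\le C\zeta$. By the Berry–Esseen theorem, uniformly in $t\ge0$,
$$\mathbb P\Big(\pm\sum_i\gamma_ie_i>t\hat s\Big)\le1-\Phi(t)+C\sqrt\zeta.$$

Every weight vector in the modified algorithms has $\|\gamma\|_\infty/\|\gamma\|_2=O(n^{-1/6})$. For the regression weights this is Lemma 9(a). In Step 2 it follows from $\|\gamma\|_2\ge n^{-1/2}$ and the added constraint, which is feasible for large $n$ by the same lemma.

Each $\hat s$ uses only the window of its own statistic. The conditioning arguments of A.2(i) and A.6 therefore apply, with the last display in place of the Gaussian tail. ∎

## B Supporting Lemmas

**Lemma 8.** *Let $\psi'$ be Lipschitz. The second derivative of a weighted least squares quadratic fit to $\psi$, at three or more distinct points, lies between the infimum and supremum of $\psi''$ over their convex hull. In particular, $\Omega(h)\le\mathbb E\hat D(h)\le\Omega(2h)$ on $\mathcal M_+$.*

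*Proof.* The fitted second derivative is a positive multiple of $\sum_iw_i\pi(x_i)\psi(x_i)$, where $\pi$ is the monic quadratic orthogonal to linear functions. This polynomial has two simple roots inside the hull. If $\psi$ is convex and $q$ is its secant through those roots, then $\pi\cdot(\psi-q)\ge0$, so the sum is nonnegative. Apply this to $\psi-(\inf\psi'')x^2/2$ and to $(\sup\psi'')x^2/2-\psi$. The last claim follows because a linear effect changes neither fitted second derivative. ∎

**Lemma 9.** *Let the design condition in Assumption 3 hold.*

*(a) For large $n$ and all $h\in[n^{-1/3},1/2]$, at most $Cnh$ points lie in $[-2h,2h]$. The weights of $\hat\tau_{\rm LQ}$ and $\hat\tau_{\rm BL}$ with $w_i=\mathbf 1\{|x_i|\le h\}$, and those of $h^2\hat D(h)$, satisfy*
$$\|\gamma\|_\infty\le C/(nh),\qquad c\le nh\|\gamma\|_2^2\le C.$$
*For the first two, $|K_\gamma|\le Ch^2$ and $K_\gamma=0$ outside $(-h,h)$. The constants depend only on $f$.*

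*(b) If $n^{-1/3}\le h\to0$ and $\varphi$ has bounded variation and compact support, then uniformly over intervals $E$,*
$$\frac1{nf(0)h}\sum_{x_i/h\in E}\varphi(x_i/h)\to\int_E\varphi.$$

*(c) Under Assumptions 1 and 3 and (2), if $\mu_0$ is $C^3$ near $0$, then $\hat D(\ell)/(3\ell)\to_p\mu_0'''(0)$ and $z_{1-\alpha'}v(\ell)=o(\ell)$.*

*Proof.* Place mass $1/(nh)$ at each point $x_i/h$. On any interval, this measure differs from $f(hu)\,du$ by at most $2\|F_n-F\|_\infty/h$, which is $o(1)$ uniformly in $h\ge n^{-1/3}$. Integration by parts gives (b).

The same estimate bounds the number of points in (a). It also shows that the rescaled Gram matrices of $(1,u,u^2)$ on the four unit intervals of $[-2,2]$ have eigenvalues in $[c,C]$. This gives the upper bounds in (a), using $|\Delta|\le Ch^2$ for the balancing term and (1) for $K_\gamma$.

The lower bounds follow from Cauchy–Schwarz. For the two estimators use $\sum_{x_i\ge0}\gamma_i=1$, and for $h^2\hat D(h)$ use $\sum_{x_i\ge0}\gamma_i(x_i/h)^2=2$.

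For (c), write $\mu_0$ as its cubic Taylor polynomial plus a remainder whose second derivative is $o(\ell)$ on $[-2\ell,2\ell]$. By Lemma 8, the remainder contributes $o(\ell)$ to $\mathbb E\hat D(\ell)$. The least squares quadratic for $u^3/6$ has second derivative $3/2$ on $[1,2]$ and $-3/2$ on $[-2,-1]$. So (b) gives $\mathbb E\hat D(\ell)=3\ell\mu_0'''(0)+o(\ell)$.

Finally, $v(\ell)/\ell=O((n\ell^7)^{-1/2})$ by (a), and $z_{1-\alpha'}\le\sqrt{2\log(1/\alpha')}$. Both claims now follow from (2). ∎

**Lemma 10.** *Let Assumption 3 hold, fix a sign, and let $h\asymp n^{-1/7}$. Let $[0,T]$ be the support of $S_\pm$. There is a constant $C$ such that, for each $\eta\in(0,1)$ and all large $n$, some $\gamma\in\Gamma_\pm$ supported on $|x_i|\le2Th$ satisfies*
$$\int|K_\gamma|\le(2M+C\eta)h^3,\qquad nf(0)h\,\|\gamma\|_2^2\le2V+C\eta.$$

*Proof.* Sampling the optimal kernel can violate the sign constraint near the zeros of $K$. We repair this by mixing in a local polynomial estimator.

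Put $u_i=x_i/h$ and $N=nf(0)h$. Suppose balanced weights $\gamma$, supported on $|u_i|\le2T$, satisfy
$$N\gamma_i=\operatorname{sgn}(u_i)\,\chi(|u_i|)+o(1)$$
uniformly in $i$, for a function $\chi$ of bounded variation. Call $\chi$ their *profile*. By Lemma 9(b) and the two expressions in (1),
$$h^{-2}K_\gamma(ht)\to\tfrac12\int(u-|t|)_+^2\chi(u)\,du\tag{9}$$
uniformly in $t$. The right second derivatives in $t$ also converge uniformly, and $N\|\gamma\|_2^2\to2\int\chi^2$.

Start from the weights $\operatorname{sgn}(u_i)k(|u_i|)/N$. On each side, add $1/N$ times a quadratic in $u_i$ on $|u_i|\le T$. Choose it so that the new weights $\tilde\gamma$ have one-sided moments $\sum\operatorname{sgn}(u_i)\tilde\gamma_i|u_i|^j$ equal to $1,\ 0,\ 2K(0)$ for $j=0,1,2$.

By Lemmas 5(a) and 9(b), the initial moment errors tend to zero and the Gram matrices have nonsingular limits. The added quadratics therefore tend to zero. So $\tilde\gamma$ is balanced, is supported on $|u_i|\le T$, and has profile $k$.

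Put $H=2T$. Let $\gamma^0\in\Gamma_\pm$ be the weights from Proposition 1 with $w_i=\mathbf 1\{|u_i|\le H\}$. By Lemma 9(b), $\Delta=o(h^2)$. The profile of $\gamma^0$ is then the rescaling to $[0,H]$ of $9-36u+30u^2$ for the plus sign, and of $4-6u$ for the minus sign. On $[0,H]$, the corresponding limits in (9) are
$$K^0_+(t)=\frac{t^2}2\Big(1-\frac tH\Big)^3,\qquad K^0_-(t)=-\frac{H^2}{12}\Big(1-\frac tH\Big)^3\Big(1+\frac{3t}H\Big).$$

Set $\gamma=(1-\eta)\tilde\gamma+\eta\gamma^0$. For $|t|\ge T$ we have $K_\gamma(ht)=\eta K_{\gamma^0}(ht)$, which has the required sign. For $|t|\le T$ there are two cases.

- For the minus sign, $K\le0$ and $K^0_-\le-H^2/96$. So (9) gives $h^{-2}K_\gamma(ht)\le-\eta H^2/96+o(1)$.
- For the plus sign, $K_\gamma(0)=K_\gamma'(0)=0$ exactly. Convergence of second derivatives makes the error in (9) at most $o(1)\,t^2$. Since $K\ge0$ and $K^0_+(|t|)\ge t^2/16$, we get $h^{-2}K_\gamma(ht)\ge(\eta/16-o(1))\,t^2$.

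Thus $\gamma\in\Gamma_\pm$ for large $n$. Its profile differs from $k$ by $O(\eta)$, uniformly on $[0,H]$, which gives both bounds. ∎
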